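# ON THE MINIMAX THEOREM FOR ALMOST CONNECTED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**0.** Let $F(x,y)$ be a real function on the product of two non-empty Hausdorff spaces $C$ and $D$, and put

$$\alpha=\inf_{x\in C}\sup_{y\in D}F(x,y),\qquad \beta=\sup_{y\in D}\inf_{x\in C}F(x,y).$$

Wu [14] and Tuy [13] showed that connectedness of level sets can take the place of convexity in the proof that $\alpha=\beta$. We consider the following question:

*Suppose that the points of a level set can be joined only at the cost of a small change of level. How large can $\alpha-\beta$ be?*

The later theory (see [4], [7], [8], [10], [12]) has greatly weakened the hypotheses under which $\alpha=\beta$. Estimates of a non-zero gap, such as that of Aubin and Ekeland [1], rest on a linear structure, and we know of none in terms of connectedness alone. Tuy's proof does not directly give one. It adjoins the points of $C$ one at a time, every step would incur the loss anew, and the number of steps is unbounded.

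Let $D$ be compact and let $F$ be lower semi-continuous in $x$ and upper semi-continuous in $y$. Denote by $\varepsilon$ and $\delta$ the losses allowed in $D$ and in $C$; they are defined in Section 1 and refer to all levels. Logarithms are to base 2.

Theorem 1 shows that $k$ points of $D$ can be replaced by one at a cost of at most $\lceil\log k\rceil\varepsilon+(k-1)\delta$. Theorem 2 answers the question when $C$ is an $n$-dimensional convex set and $F$ is quasiconvex in $x$: with no linear structure on $D$,

$$\alpha\le\beta+\lceil\log(n+1)\rceil\,\varepsilon,$$

and the constant is exact for every $n$. In this case the cost of dealing with $k$ points of $C$ is also logarithmic in $k$. Theorem 3 shows that it can be linear in $k$ if segments are replaced by the paths of Wu and Tuy, in a space $C$ that need not be compact. Nevertheless, Theorem 4 bounds the gap without any convexity, in terms of the logarithm of a covering number. For Lipschitz functions on bounded finite-dimensional sets the bound has order $\sigma\log(1/\sigma)$, where $\sigma=\varepsilon+\delta$.

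As in [13], no fixed-point or separation theorem is needed. Helly's theorem is used once, in Theorem 2, and Theorem 3 shows that what it yields there cannot be obtained from connectedness.

**1.** For $A\subset C$ and real $\eta$ let

$$D_\eta(A)=\{y\in D: F(x,y)\ge\eta\ \text{ for all }x\in A\}.$$

Given $\varepsilon,\delta\ge0$, we call $F$ *$(\varepsilon,\delta)$-connected* if

(i) for every non-empty finite $A\subset C$ and every $\eta$, the set $D_\eta(A)$ is contained in a connected subset of $D_{\eta-\varepsilon}(A)$;

(ii) any two points $a,b\in C$ lie in a connected set $[a,b]\subset C$ such that

$$F(x,y)\le\max\{F(a,y),F(b,y)\}+\delta\qquad(x\in[a,b],\ y\in D).$$

Condition (i) certainly holds if, for every finite $A$, any two points $y,y'\in D$ can be joined by a path whose points $z$ satisfy

$$F(x,z)\ge\min\{F(x,y),F(x,y')\}-\varepsilon\qquad(x\in A).\tag{1.1}$$

Letting $A\subset C$ and $B\subset D$ range over the non-empty sets with at most $k$ elements, put

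$$\alpha_k=\inf_A\,\sup_{y\in D}\,\min_{x\in A}F(x,y),\qquad \beta_k=\sup_B\,\inf_{x\in C}\,\max_{y\in B}F(x,y).$$

These are the values which a player secures by announcing $k$ strategies and choosing among them after the opponent has moved. They lie between $\beta=\beta_1$ and $\alpha=\alpha_1$.

THEOREM 1. *Suppose that*

(1) *$D$ is compact;*

(2) *$F$ is $(\varepsilon,\delta)$-connected;*

(3) *every $F(\cdot,y)$ is lower semi-continuous and every $F(x,\cdot)$ is upper semi-continuous.*

*Then, for every $k\ge1$,*

$$\beta_k\le\beta+\lceil\log k\rceil\,\varepsilon+(k-1)\delta,\tag{1.2}$$

$$\alpha\le\alpha_k+(k-1)(\varepsilon+\delta).\tag{1.3}$$

Inequality (1.3) is Tuy's induction with the losses recorded. The point of (1.2) is that many pairs of points of $D$ can be merged for a single loss of $\varepsilon$. We need two lemmas, the first of which is the connectedness argument of [13] and [14] in abstract form.

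LEMMA 1.1. *Let $\Gamma$ be a connected space and $K_0,K_1$ closed subsets of a space $T$. For every $z\in\Gamma$ let*

$$\emptyset\ne S(z)\subset S^+(z)\subset K_0\cup K_1,$$

*where $S^+(z)$ is connected. Suppose that $\{z: t\in S(z)\}$ is open for every $t\in T$, and that each $K_i$ meets some $S(z)$. Then some $S^+(z)$ meets $K_0\cap K_1$.*

Proof. Otherwise each $S^+(z)$, being connected, meets only one of the $K_i$. The two sets $\{z:S(z)\cap K_i\ne\emptyset\}$ are then disjoint, open and non-empty, and they cover $\Gamma$, which is impossible.

LEMMA 1.2. *Under the hypotheses of Theorem 1, for any $y,y'\in D$ and any real $\theta$ there is a connected set $\Gamma\subset D$ containing $y,y'$ such that, for $x\in C$ and $z\in\Gamma$,*

$$F(x,z)<\theta\ \Rightarrow\ \min\{F(x,y),F(x,y')\}<\theta+\varepsilon .$$

Proof. Let $H$ be the set of those $x$ for which the minimum is at least $\theta+\varepsilon$. If $H$ is empty, any connected set containing $y,y'$ will do, and (i), applied to one point and a low enough level, provides such a set.

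Otherwise, for non-empty finite $A\subset H$, let $\Gamma_A$ be the component of $y$ in the compact set $D_\theta(A)$. It contains $y'$ by (i), and $\Gamma_{A\cup A'}\subset\Gamma_A\cap\Gamma_{A'}$. In a Hausdorff space a downward directed family of compact connected sets has a connected intersection. Hence we may take $\Gamma=\bigcap_A\Gamma_A\subset D_\theta(H)$.

Proof of Theorem 1. We show that

$$\beta_k\le\beta_{k-r}+\varepsilon+r\delta\qquad(1\le r\le k/2).\tag{1.4}$$

With $r=\lfloor k/2\rfloor$ this gives (1.2) by induction, since $\lceil\log\lceil k/2\rceil\rceil=\lceil\log k\rceil-1$ for $k\ge2$.

Allowing repetitions, write a given set $B$ of at most $k$ points as $\{y_1,y_1',\dots,y_r,y_r'\}\cup E$, where $|E|\le k-2r$. Take $\eta>\beta_{k-r}$ and $\delta'>\delta$, and put $\eta_i=\eta+i\delta'$. Let $\Gamma_i$ be given by Lemma 1.2 for $y_i,y_i'$ and $\theta_i=\eta_{i-1}+\delta$. We claim that, for $i=0,\dots,r$ and every choice of $z_j\in\Gamma_j$ $(j>i)$, the following system has a solution $x\in C$:

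$$\begin{aligned}F(x,y)&<\eta_i&&\text{for }y\in E\cup\{z_{i+1},\dots,z_r\},\\ F(x,y)&<\eta_i+\varepsilon&&\text{for }y\in\{y_1,y_1',\dots,y_i,y_i'\}.\end{aligned}\tag{1.5}$$

For $i=0$ this follows from $\eta>\beta_{k-r}$. Assume the claim for $i-1$ and fix $z_{i+1},\dots,z_r$. For $z\in\Gamma_i$ let $S(z)$ be the non-empty solution set of the $(i-1)$-st system with $z_i=z$. By upper semi-continuity, $\{z:x\in S(z)\}$ is open in $\Gamma_i$.

Let $S^+(z)$ be the union of the sets $[a,b]$ with $a,b\in S(z)$. It is connected, and by (ii) its points satisfy the same system with $\theta_i$ in place of $\eta_{i-1}$. In particular they satisfy $F(x,z)<\theta_i$, so $S^+(z)$ is covered by the closed sets

$$K_0=\{x:F(x,y_i)\le\theta_i+\varepsilon\},\qquad K_1=\{x:F(x,y_i')\le\theta_i+\varepsilon\}.$$

Moreover, $S(y_i)\subset K_0$ and $S(y_i')\subset K_1$. Lemma 1.1 gives a point of $S^+(z)\cap K_0\cap K_1$ for some $z$. Since $\theta_i<\eta_i$, this point solves (1.5), and the claim is proved.

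For $i=r$ we obtain $\inf_x\max_{y\in B}F(x,y)<\eta+\varepsilon+r\delta'$, and (1.4) follows.

For (1.3) it suffices to show that $\alpha_{k+1}\ge\alpha_k-\varepsilon-\delta$. Let $\eta<\alpha_k$ and $A=\{a,b\}\cup E\subset C$, where $|E|\le k-1$. For $x\in\Gamma=[a,b]$ the set

$$S(x)=\{y\in D:F(x',y)>\eta\ \text{ for all }x'\in E\cup\{x\}\}$$

is non-empty, and by (i) it lies in a connected set $S^+(x)\subset D_{\eta-\varepsilon}(E\cup\{x\})$. By (ii), $S^+(x)$ is covered by the closed sets $K_0=D_{\eta-\varepsilon-\delta}(\{a\})$ and $K_1=D_{\eta-\varepsilon-\delta}(\{b\})$, which contain $S(a)$ and $S(b)$, respectively. The sets $\{x:y\in S(x)\}$ are open in $\Gamma$ by lower semi-continuity. Thus Lemma 1.1 gives $D_{\eta-\varepsilon-\delta}(A)\ne\emptyset$, and the theorem is proved.

Note that $\alpha_k\to\beta$. Indeed, for $\eta>\beta$ the compact sets $D_\eta(\{x\})$ have no common point, so finitely many of them have none. For $\varepsilon=\delta=0$ we therefore recover $\alpha=\beta$. This case includes Wu's theorem, in the semi-continuous form given in [13], and Sion's theorem [11].

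**2.** When $C$ is convex, the logarithmic estimate can be transferred from $\beta_k$ to $\alpha_k$.

THEOREM 2. *Let $C$ be a convex subset of a Hausdorff linear topological space. Suppose that hypotheses (1) and (3) of Theorem 1 hold, that $F$ is quasiconvex in $x$, and that $F$ satisfies (i). Then*

$$\alpha\le\alpha_k+\lceil\log k\rceil\,\varepsilon\qquad(k\ge1).\tag{2.1}$$

*If $C$ has finite dimension $n$, then*

$$\alpha\le\beta+\lceil\log(n+1)\rceil\,\varepsilon.\tag{2.2}$$

*The coefficients of $\varepsilon$ in (1.2), (2.1) and (2.2) are the best possible for all $k$ and $n$, even for compact $C$ and continuous $F$.*

Proof. Let $A\subset C$ be finite and non-empty, and let its convex hull $Q$ have dimension $d$. On $Q\times D$ the function $F$ is $(\varepsilon,0)$-connected, with segments as the sets $[a,b]$. Let

$$\eta>\sup_{y\in D}\inf_{x\in Q}F(x,y)+\lceil\log(d+1)\rceil\,\varepsilon.$$

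By (1.2), any $d+1$ of the compact convex sets $\{x\in Q:F(x,y)\le\eta\}$ have a common point. By Helly's theorem all of them do, so $\alpha\le\eta$. Consequently,

$$\alpha\le\sup_{y\in D}\min_{x\in A}F(x,y)+\lceil\log(d+1)\rceil\,\varepsilon .$$

Since $d\le|A|-1$, we get (2.1). Since $d\le n$ and $\alpha_k\to\beta$, we get (2.2).

To prove the last assertion, let $n\ge1$ and $q=\lceil\log(n+1)\rceil$. Take

$$C=\Big\{x\in R^{n+1}:x_i\ge0,\ \sum x_i=(n+1)q\Big\},\qquad D=E_0\cup\dots\cup E_{q-1},$$

where $E_j$ consists of the vectors in $[0,q-j]^{n+1}$ with at most $2^j$ non-zero coordinates. The function

$$F(x,y)=\max_i\min\{x_i,y_i\}$$

is continuous, quasiconvex in $x$, and takes values in $[0,q]$.

Every $x\in C$ has a coordinate $x_i\ge q$. Taking for $B$ the unit vectors multiplied by $q$, we find $\beta_{n+1}=\alpha=q$. Every $y\in D$ has a zero coordinate, because $2^{q-1}\le n$. Taking for $A$ the vertices of $C$, we find $\alpha_{n+1}=\beta=0$.

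It remains to verify (1.1) with $\varepsilon=1$. Let $y\in E_i$ and $y'\in E_j$ with $i\le j$, and put $c=q-j-1$. Writing $\wedge,\vee$ for the coordinatewise minimum and maximum, consider the polygonal path through

$$y,\quad y\wedge c,\quad (y\vee y')\wedge c,\quad y'\wedge c,\quad y'.$$

Its outer segments lie in $E_i$ and $E_j$. Its inner segments lie in $E_{j+1}$, or reduce to the point $0$ if $c=0$. Each of its points $z$ dominates $y\wedge c$ or $y'\wedge c$, so

$$F(x,z)\ge\min\{F(x,y),F(x,y'),c\}.$$

Since $F(x,y')\le c+1$, this gives (1.1) and completes the proof.

Thus a positive gap forces a deep valley. For every $\varepsilon<(\alpha-\beta)/\lceil\log(n+1)\rceil$ there are a finite set $A$ and two points of $D$ such that, on each path between them, $\min_{x\in A}F(x,\cdot)$ falls more than $\varepsilon$ below both of its end values.

Logarithmic constants, and the idea of obtaining them by merging points in pairs, come from the theory of approximately convex functions begun by Hyers and Ulam [5]. There the pairs are merged along segments, towards a prescribed convex combination. In Theorem 2 the space $D$ has no convex combinations, and (1.4) replaces that argument.

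The compactness of $D$ can be relaxed by the method of [13], Section 3.

COROLLARY 2.1. *Let $C\subset R^n$ be closed and convex. Suppose that*

(1) *$\alpha$ is finite and $C^*=\{x\in C:\sup_yF(x,y)=\alpha\}$ is non-empty and compact;*

(2) *every finite subset of $D$ lies in a compact set $E\subset D$ such that (i) holds on $C\times E$, always with the same $\varepsilon$;*

(3) *$F$ is quasiconvex and lower semi-continuous in $x$, and upper semi-continuous in $y$.*

*Then (2.2) is valid.*

Proof. The closed convex sets $\{x:F(x,y)\le\alpha\}$ have intersection $C^*$. The intersection of some finite number of them misses a given sphere surrounding $C^*$, and so, by convexity, is compact. Hence, for $\eta<\alpha$, finitely many of the sets $\{x:F(x,y)\le\eta\}$ have an empty intersection. Choose $E$ containing the corresponding points $y$. Theorem 2, applied on $C\times E$, gives $\eta\le\beta+\lceil\log(n+1)\rceil\varepsilon$.

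**3.** In [13] and [14], segments are replaced by paths. The form of this hypothesis which covers all levels at once is the following:

(W) any two points of $C$ are joined by a path $u:[0,1]\to C$ such that $F(u(t),y)$ is quasiconvex in $t$ for every $y\in D$.

It implies (ii) with $\delta=0$. For the equality $\alpha=\beta$, such paths are as good as segments. We now show that they do not suffice for (2.1), and that the linear growth in Theorem 1 is real.

THEOREM 3. *Let $k\ge2$ and $\tau>0$. For each of the following statements there are metrizable spaces $C,D$, with $D$ compact, and a continuous function $F$ for which it is true:*

(a) *$F$ is $(1,0)$-connected and satisfies (W), and $\alpha-\alpha_k=\lfloor k/2\rfloor$;*

(b) *$C$ is compact, $F$ is $(1,\tau)$-connected, and $\alpha-\alpha_k=\lfloor k/2\rfloor$;*

(c) *$C$ is compact, $F$ is $(\tau,1)$-connected, and $\beta_k-\beta=\lfloor k/2\rfloor$.*

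*In particular, the coefficient of $\varepsilon$ in (1.3) and that of $\delta$ in (1.2) cannot be made smaller than $\lfloor k/2\rfloor$.*

In the example of Section 2, passing from one point of $D$ to another may double the size of the support. We shall arrange that a suitable measure of size increases only by 2.

Put $m=\lfloor k/2\rfloor$. We build a graph, starting from a set $P_0$ of $2m$ vertices called *roots*. Given the finite set $P_s$, join each pair of distinct vertices of $P_s$ not treated earlier by a new path

$$v_{-m},v_{-m+1},\dots,v_m,$$

called an *arc*, whose ends are the given vertices and whose other vertices are new. Let $P_{s+1}$ be the enlarged vertex set, and $P=\bigcup P_s$. A *cell* is a set consisting of one vertex or of two adjacent vertices.

For $0\le j\le m-1$ define a directed graph $G_j$ as follows. On every arc, the edges between $v_{-j}$ and $v_j$ may be traversed in both directions, and the other edges only away from $v_0$. A *$j$-line* is the vertex set of a finite directed walk in $G_j$ ending at a root; vertices may be repeated.

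Every vertex lies on a $0$-line, and a $j$-line is also a line for each larger index. A line contains exactly one root, since no edge leaves a root.

Call a function $y:P\to[0,\infty)$ *admissible* if, on every arc,

$$y(v_i)\le\max\{y(v_h),y(v_l)\}\qquad(h\le i\le l).$$

The only edges leaving an interior vertex $v_i$ of an arc belong to that arc. Hence a line containing $v_i$ contains the whole part of the arc between $v_i$ and one of its ends, and its indicator function is admissible. Admissibility is preserved by maxima, by non-negative multiples, by truncation at a non-negative constant, and by setting the function equal to zero outside $P_s$.

LEMMA 3.1. *Let $0\le j\le m-2$, and let each of $U,U'$ be a union of at most $r$ $j$-lines. Then there is a sequence $U=V_0,V_1,\dots,V_l=U'$ such that*

(1) *each $V_i$ is a union of at most $r+2$ $(j+1)$-lines;*

(2) *of any two consecutive sets, one contains the other;*

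(3) *every cell which meets both $U$ and $U'$ meets every $V_i$.*

Proof. Call $\{v_{-j-1},\dots,v_{j+1}\}$ the *middle* of an arc. Whenever one of the walks forming $U$ visits a middle, insert a closed walk of $G_{j+1}$ through all of that middle. This gives a union $U^+\supset U$ of at most $r$ $(j+1)$-lines. Define $U'^+$ likewise, and put $W=U^+\cap U'^+$.

Every cell meeting both $U$ and $U'$ meets $W$. This is clear for a single vertex. By symmetry it remains to consider a cell $\{v_i,v_{i+1}\}$ with $i\ge0$. If $i\le j$, the cell lies in a middle which meets both $U$ and $U'$ and is therefore contained in $W$. If $i>j$, the only edge of $G_j$ leaving $v_i$ goes to $v_{i+1}$, so $v_{i+1}\in U\cap U'$. Thus it suffices to pass from $U^+$ to $U'^+$, subject to (1) and (2), through sets containing $W$.

Enumerate the finite set $W$. Write $w\succ w'$ if $w'$ is reachable from $w$ in $G_{j+1}$, requiring in addition that $w$ come earlier than $w'$ when each is reachable from the other. This is a strict partial order. A subset of $W$ is a chain if and only if it lies on a $(j+1)$-line.

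We use Fulkerson's correspondence [2] between chains and matchings, together with a standard exchange argument for matchings (cf. [6]). Two different pairs $(w,w')$ with $w\succ w'$ *conflict* if they have the same first entry or the same second entry. A *matching* is a set of such pairs without conflicts. Matchings $M$ correspond to partitions of $W$ into $|W|-|M|$ chains, the pairs of $M$ being the consecutive elements of the chains.

The lines forming $U^+$ partition $W$ into at most $r$ chains, if each vertex is assigned to one line containing it. By splitting chains we may assume that there are exactly $\min\{r,|W|\}$. Do the same for $U'^+$. The resulting matchings $M$ and $M'$ have the same size $\mu$. We transform $M$ into $M'$ by the following steps.

If $|M|=\mu$ and $M\ne M'$, delete a pair not belonging to $M'$. If $|M|=\mu-1$, then $|M'\setminus M|>|M\setminus M'|$. A pair of $M\setminus M'$ conflicts with at most two pairs of $M'$, and a pair of $M\cap M'$ with none. So some pair of $M'\setminus M$ conflicts with at most one pair of $M$. Insert it, and delete the conflicting pair if there is one.

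Each step reduces the symmetric difference of $M$ and $M'$, so the process ends at $M'$. The size of $M$ is always $\mu$ or $\mu-1$, so there are never more than $r+1$ chains. At each step, every new chain except the one containing the inserted pair is a subset of an old chain.

Now keep one line through each chain, beginning with lines of $U^+$ and discarding its unused lines. A step requires at most one new line. Add it first, and then discard the lines no longer needed. At most $r+2$ lines are present at any time, and they cover $W$. On reaching $M'$, exchange the lines one at a time, in the same way, for the lines of $U'^+$ through the same chains, and finally add the remaining lines of $U'^+$. This proves the lemma.

Proof of Theorem 3. (a) Let $C$ be the set of functions $x:P\to[0,m]$ whose support is a cell and whose maximum is $m$, with the uniform metric. For $0\le j\le m-1$, let $E_j$ be the set of admissible functions $y:P\to[0,m-j]$ such that every finite subset of the support of $y$ can be covered by $2j+1$ $j$-lines. Each $E_j$ is closed in the product space $[0,m]^P$, so $D=\bigcup_jE_j$ is compact and metrizable. Put

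$$F(x,y)=\max_{p\in P}\min\{x(p),y(p)\}.$$

This function is $1$-Lipschitz in $x$ and continuous in $y$, hence continuous. Its values lie in $[0,m]$.

If $x(p)=m$ and $L$ is a $0$-line through $p$, then $F(x,m1_L)=m$. Thus $\alpha=m$. Write $x_p=m1_{\{p\}}$, so that $F(x_p,y)=y(p)$. The support of any $y\in D$ contains at most $2m-1$ roots. Taking $A=\{x_p:p\in P_0\}$, we obtain $\alpha_k=0$.

To verify (W), let $a,b\in C$ and choose $p,p'$ with $a(p)=b(p')=m$. Go from $a$ to $x_p$ by lowering the other coordinate, if there is one. If $p\ne p'$, follow the arc from $p$ to $p'$, passing from $x_v$ to the next point $x_{v'}$ by first raising the coordinate $v'$ to $m$ and then lowering the coordinate $v$ to $0$. Finally go from $x_{p'}$ to $b$ by raising a coordinate.

For fixed $y$, the value of $F$ does not increase on the first part and does not decrease on the last. On each edge it moves monotonically from $y(v)$ to $y(v')$. Since $y$ is admissible, $F$ is first non-increasing and then non-decreasing along the whole path. This is (W).

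Let $C_s$ be the set of those $x\in C$ which vanish outside $P_s$. Condition (i) with $\varepsilon=1$ will follow from this assertion:

(∗) *For every $s$, any $y,y'\in D$ are joined by a path in $D$ satisfying (1.1) with $\varepsilon=1$ for all $x\in C_s$.*

If $z\le z'$ are admissible and $z'\in E_i$, then $t\mapsto\max\{z,tz'\}$, $0\le t\le1$, is a path in $E_i$ from $z$ to $z'$ which stays above $z$. As $F$ is non-decreasing in its second argument, it is enough to find a finite sequence in $D$ from $y$ to $y'$ whose terms satisfy (1.1) and whose consecutive terms are comparable.

Let $y\in E_i$ and $y'\in E_j$ with $i\le j$, and put $c=m-j-1$. Then $F(x,y')\le c+1$ for all $x$. If $c=0$, the sequence $y,0,y'$ will do.

Otherwise, let $\bar y$ equal $\min\{y,c\}$ on $P_s$ and zero elsewhere, and define $\bar y'$ in the same way. Cover their supports by unions $U,U'$ of at most $2j+1$ $j$-lines. Using Lemma 3.1, form the sequence

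$$y,\quad\bar y,\quad c1_{V_0},\ \dots,\ c1_{V_l},\quad\bar y',\quad y'.$$

Consecutive terms are comparable, and every $c1_{V_h}$ belongs to $E_{j+1}$. Let $x\in C_s$ and

$$t=\min\{F(x,y),F(x,y'),c\}\ \ge\ \min\{F(x,y),F(x,y')\}-1 .$$

We have $F(x,\bar y)\ge t$ and $F(x,\bar y')\ge t$. If $t>0$, the cell $\{p:x(p)\ge t\}$ therefore meets both $U$ and $U'$, and hence every $V_h$. Thus $F(x,c1_{V_h})\ge t$, which is also true for $t=0$. This proves (∗) and (a).

(b) Fix an integer $s\ge m/\tau$. The space $C_s$ is compact and connected. For $p\in P_s$ let $g(p)=mi/s$, where $i$ is the least index with $p\in P_i$. On $C_s\times D$ put

$$\tilde F(x,y)=\max\{F(x,y),\psi(x)\},\qquad\text{where }\ \psi(x)=\max_{p\in P_s}\min\{x(p),g(p)\}.$$

Since $0\le\psi\le m$ and $\psi(x_p)=0$ for roots $p$, we still have $\alpha=m$ and $\alpha_k=0$. The paths in (∗) satisfy (1.1) for $\tilde F$ as well.

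To verify (ii), let $a,b\in C_s$ and choose $p,p'$ as before, so that $\psi(a)\ge g(p)$ and $\psi(b)\ge g(p')$. If $p,p'\in P_{s-1}$, the path constructed above lies in $C_s$. On the arc it follows, $g\le\max\{g(p),g(p')\}+m/s$. Hence $\psi\le\max\{\psi(a),\psi(b)\}+\tau$ on the whole path, which can serve as $[a,b]$. Otherwise $\psi(a)$ or $\psi(b)$ equals $m$, and we take $[a,b]=C_s$.

(c) Interchange the players in (b), using the function $(y,x)\mapsto-\tilde F(x,y)$ on $D\times C_s$. The paths in (∗) give (ii) with $\delta=1$, and the sets $[a,b]$ of part (b) give (i) with $\varepsilon=\tau$. For this function $\beta=-m$ and $\beta_k=0$. Theorem 3 is proved.

**4.** Neither inequality of Theorem 1 bounds $\alpha-\beta$ by itself, because $\alpha_k$ and $\beta_k$ may converge slowly. Used together they do give a bound, since the two sequences nearly cross for a small value of $k$.

We say that $F$ has *$\gamma$-nets of size $N$* if there are sets $C_0\subset C$ and $D_0\subset D$, of at most $N$ points each, with the following property. Every function $F(x,\cdot)$ is within uniform distance $\gamma$ of some $F(x_0,\cdot)$ with $x_0\in C_0$, and every $F(\cdot,y)$ is within $\gamma$ of some $F(\cdot,y_0)$ with $y_0\in D_0$.

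THEOREM 4. *If the hypotheses of Theorem 1 hold and $F$ has $\gamma$-nets of size $N$, then*

$$\alpha-\beta\le2\gamma+2(\varepsilon+\delta)\log N.\tag{4.1}$$

*If the hypotheses of Theorem 2 hold, with $C$ of any dimension, and $F$ has such nets, then*

$$\alpha-\beta\le2\gamma+2\lceil\log(1+\log N)\rceil\,\varepsilon.\tag{4.2}$$

The proof uses a familiar halving argument, related to the existence of near-optimal mixed strategies with logarithmic support [9]. Gidel et al. [3] used small supports to obtain an approximate minimax theorem for neural networks, assuming an underlying bilinear payoff.

LEMMA 4.1. *If $F$ has $\gamma$-nets of size $N$ and $k=1+\lfloor\log N\rfloor$, then $\alpha_k\le\beta_k+2\gamma$.*

Proof. The function $F$ is bounded. Take $\eta>\beta_k+\gamma$. Start with $C'=C_0$ and $D'=D_0$, and repeat the following step while both sets are non-empty.

If $F\ge\eta$ on at least half of $C'\times D'$, then some $y\in D'$ satisfies $F(x,y)\ge\eta$ for at least half of the points $x\in C'$. Record $y$ and remove those points from $C'$. Otherwise some $x\in C'$ satisfies $F(x,y)<\eta$ for at least half of the points $y\in D'$. Record $x$ and remove those points from $D'$.

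Each kind of step occurs at most $k$ times. If $C'$ became empty, the recorded points $y$ would give $\beta_k\ge\eta-\gamma$, contrary to the choice of $\eta$. So $D'$ becomes empty, and the recorded points $x$ give $\alpha_k\le\eta+\gamma$.

Proof of Theorem 4. With this value of $k$, inequalities (1.2) and (1.3) and Lemma 4.1 give

$$\alpha-\beta\le2\gamma+(k-1)(\varepsilon+2\delta)+\lceil\log k\rceil\varepsilon .$$

Since $\lceil\log k\rceil\le k-1\le\log N$, we obtain (4.1). For (4.2), use (2.1) in place of (1.3), and (1.2) with $\delta=0$.

COROLLARY 4.1. *Let $C$ and $D$ be subsets of the unit balls of two normed spaces of dimension at most $d$. Suppose that*

(1) *$D$ is compact;*

(2) *$F$ is $(\varepsilon,\delta)$-connected, and $0<\sigma=\varepsilon+\delta\le1$;*

(3) *$F$ is $1$-Lipschitz in each variable.*

*Then $\alpha-\beta\le2\sigma\,\big(1+d\log(3/\sigma)\big)$.*

Indeed, maximal $\sigma$-separated subsets of $C$ and $D$ are $\sigma$-nets, and a comparison of volumes shows that they have at most $(3/\sigma)^d$ points.

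Estimate (4.2) is asymptotically exact up to the factor 2. In the example of Section 2 take $n+1=2^q$ with $q\ge2$. There $F$ depends only on the points $x\wedge q$ and $y$ of the cube $[0,q]^{n+1}$, and is $1$-Lipschitz in each for the maximum norm. Dividing this cube into unit cubes gives $1$-nets of size $N=q^{2^q}$, while $\varepsilon=1$ and $\alpha-\beta=q\sim\log\log N$.

Three points remain undecided. We do not know the true order of the factor $\log N$ in (4.1), which by this example is at least $\log\log N$. Nor do we know the exact coefficients between $\lfloor k/2\rfloor$ and $k-1$ in Theorem 3, or whether $C$ can be compact in part (a) of that theorem.
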